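# Relaxed Majorization-Minimization: A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Xu, Lin, Zhao, and Zha (2016) for relaxed majorization-minimization (MM). It asserts that the objective values have sufficient descent and that every limit point is stationary. The second assertion is false as printed, even for a strongly convex quadratic in one variable. It becomes true when the two limits in its smoothness hypothesis are exchanged. We prove the corrected theorem in a few lines, by passing to the limit in the objective instead of in the surrogates. For robust matrix factorization (RMF) no correction is needed. We prove that theorem at full strength and with a stronger conclusion, using only the triangle inequality, convexity and continuity.

## Introduction

This paper concerns the problem

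$$\min_{x\in\mathcal C} f(x),\tag{1}$$

with $\mathcal C\subseteq\mathbb R^n$ closed and convex and $f:\mathbb R^n\to\mathbb R$ continuous. Starting from $x_0\in\mathcal C$, an MM method chooses a real-valued surrogate $g_k$ at the iterate $x_k$ and takes

$$x_{k+1}\in\operatorname*{argmin}_{x\in\mathcal C}g_k(x).\tag{2}$$

We ask when the limit points of $\{x_k\}$ are stationary.

### Existing Convergence Proofs for MM

Razaviyayn, Hong, and Luo (2013, Theorem 1) treat global majorants $g_k=u(\cdot,x_k)$ with $u$ jointly continuous. They show that a limit point $x^*$ minimizes $u(\cdot,x^*)$. They then use the equality of the directional derivatives of $u$ and $f$, which must be verified separately. Mairal (2013) needs majorization only at the minimizers of $g_k$, but requires $g_k-f$ to be smooth.

Xu et al. (2016) drop both global majorization and smoothness of the difference. Their Theorem 1 is a general convergence result, and their Theorem 2 applies it to RMF. Their proof also passes to a limit surrogate. However, their hypotheses do not ensure that such a limit exists, or that it has the same directional derivatives as $f$.

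Drusvyatskiy, Ioffe, and Lewis (2021) cover surrogates with a uniform two-sided error bound, including those for RMF. They combine vanishing step lengths with Ekeland's variational principle and obtain stationarity in the sense of the limiting subdifferential.

Uniformity conditions on iteration-dependent surrogates appear already in Jacobson and Fessler (2007). Conclusions stronger than stationarity are obtained by Beck and Pan (2018) for MM, and by Kume and Yamada (2026) for proximal gradient methods.

### Contributions

(a) We show that the stationarity assertion in Theorem 1 of Xu et al. is false, so it cannot be proved as printed.

(b) We prove its sufficient descent assertion unchanged. We prove stationarity when the two limits in its hypothesis are exchanged, and also under the assumption that the original proof uses tacitly. This covers every surrogate supplied by Proposition 1 of Xu et al.

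(c) We prove their RMF theorem with no added hypothesis. The proof never differentiates a surrogate.

Two ingredients are borrowed. The chain of inequalities (6) below comes from the proof of Razaviyayn, Hong, and Luo (2013), and Xu et al. use it too. Combining such a chain with a quadratic error bound is the idea of Mairal (2013, Lemma 2.1). The simplification is to replace $g_k$ by $f$ plus an error *before* letting $k\to\infty$. Table 1 shows what this removes. None of our proofs relies on a cited result.

**Table 1.** Ingredients of the stationarity proofs. The last column refers to our Proposition 1, Theorem 1(ii) and Theorem 2.

| Ingredient | Razaviyayn et al. | Xu et al. | Drusvyatskiy et al. | Here |
|---|---|---|---|---|
| Global majorization | yes | no | no | no |
| Limit surrogate | yes | yes | no | no |
| Matching directional derivatives | yes | yes | no | no |
| Vanishing step lengths | no | derived | yes | no |
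| Ekeland's principle | no | no | yes | no |

## Convergence of Relaxed MM

We keep the definitions of Xu et al.

**Definition 1 (Sufficient Descent).** The values $\{f(x_k)\}$ have sufficient descent if, for some $\alpha>0$ and all $k$,
$$f(x_k)-f(x_{k+1})\ge\alpha\|x_k-x_{k+1}\|^2.$$

**Definition 2 (Directional Derivative).** For $x,\,x+d\in\mathcal C$, we write
$$\nabla f(x;d)=\liminf_{\theta\downarrow0}\frac{f(x+\theta d)-f(x)}{\theta}.$$

**Definition 3 (Stationary Point).** We call $x^*\in\mathcal C$ stationary if $\nabla f(x^*;y-x^*)\ge0$ for every $y\in\mathcal C$. A sequence *converges to stationary points* if each of its limit points is stationary.

Relaxed MM imposes three conditions:

$$g_k(x_k)=f(x_k),\tag{3}$$

$$f(x_{k+1})\le g_k(x_{k+1}),\qquad\text{(Locally Majorant)}\tag{4}$$

$$\lim_{k\to\infty}\bigl(\nabla f(x_k;d)-\nabla g_k(x_k;d)\bigr)=0\ \text{ for feasible }d.\qquad\text{(Asymptotic Smoothness)}\tag{5}$$

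Theorem 1 of Xu et al. claims that (3), (4) and strong convexity of the surrogates give sufficient descent. It further claims that adding (5) and boundedness of $\{x_k\}$ gives convergence to stationary points. As in their proof, the modulus of strong convexity is understood to be independent of $k$.

**We assume (2)–(4) throughout this section.** By (4) and (2), $f(x_{k+1})\le g_k(x)$ for all $x\in\mathcal C$. Taking $x=x_k$ and using (3) shows that $\{f(x_k)\}$ is non-increasing. Since $f$ is continuous, every limit point $x^*$ of $\{x_k\}$ therefore satisfies

$$f(x^*)\le f(x_{k+1})\le g_k(x_{k+1})\le g_k(x)\qquad\text{for all }k\text{ and all }x\in\mathcal C.\tag{6}$$

All our stationarity results follow from (6).

To correct (5), define for $y\in\mathcal C$ and $0<\theta\le1$

$$q_k(\theta,y)=\frac{(g_k-f)\bigl(x_k+\theta(y-x_k)\bigr)}{\theta},\qquad \delta(y)=\limsup_{\theta\downarrow0}\ \limsup_{k\to\infty}\ q_k(\theta,y).\tag{7}$$

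When the directional derivatives are finite ordinary limits, (5) in the directions $d=y-x_k$ reads $\lim_{k}\lim_{\theta}q_k(\theta,y)=0$. We take the limits in the opposite order and ask only for an inequality:

$$\delta(y)\le0\quad\text{for all }y\in\mathcal C.\tag{8}$$

Thus (5) implies (8) whenever these limits in $\theta$ are uniform in $k$. In applications one usually has a quadratic error bound, and then stationarity follows directly.

**Proposition 1.** *Suppose that there are $K$, $L\ge0$ and $\epsilon\in(0,\infty]$ such that*

$$g_k(x)\le f(x)+L\|x-x_k\|^2\quad\text{whenever }k\ge K,\ x\in\mathcal C,\ \|x-x_k\|<\epsilon.\tag{9}$$

*Then every limit point $x^*$ satisfies*

$$f(x^*)\le f(x)+L\|x-x^*\|^2\quad\text{whenever }x\in\mathcal C,\ \|x-x^*\|<\epsilon,\tag{10}$$

*and is stationary. If $\{x_k\}$ is bounded, (8) holds as well.*

The two-sided hypothesis in Proposition 1 of Xu et al. implies (9), with $L=\gamma_u+\gamma_l$ in their notation. Mairal's first-order surrogates with a common Lipschitz constant also satisfy (9).

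**Theorem 1 (Convergence).**

*(i) If every $g_k$ is $\rho$-strongly convex on $\mathcal C$, where $\rho>0$, then $\{f(x_k)\}$ has sufficient descent with $\alpha=\rho/2$.*

*(ii) Every limit point $x^*$ satisfies*

$$\nabla f(x^*;y-x^*)\ge-\delta(y)\quad\text{for all }y\in\mathcal C.\tag{11}$$

*In particular, under (8) the sequence $\{x_k\}$ converges to stationary points.*

*(iii) A limit point $x^*$ is also stationary if a subsequence of $\{g_k\}$ converges pointwise on $\mathcal C$ to a function $g$ with $g(x^*)=f(x^*)$ and $\nabla g(x^*;d)=\nabla f(x^*;d)$ for all feasible $d$.*

Parts (ii) and (iii) need neither convex surrogates nor bounded iterates. The hypothesis of (iii) is what the original proof uses in place of (5). We include it for completeness and do not use it later.

**Remark 1.** As in the remark of Xu et al., part (i) holds without convexity if $g_k=\dot g_k+\frac\rho2\|\cdot-x_k\|^2$ and $\dot g_k(x_{k+1})\ge f(x_{k+1})$. Indeed, in that case
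$$f(x_{k+1})+\tfrac\rho2\|x_{k+1}-x_k\|^2\le g_k(x_{k+1})\le g_k(x_k)=f(x_k).$$

## Robust Matrix Factorization by Relaxed MM

Let $M\in\mathbb R^{m\times n}$ be a data matrix and $W\in\{0,1\}^{m\times n}$ the mask of its observed entries. Write $X=(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ and $\|X\|^2=\|U\|_F^2+\|V\|_F^2$. RMF minimizes

$$F(X)=\|W\odot(M-UV^T)\|_1+R_u(U)+R_v(V)\tag{12}$$

over a product $\mathcal C=\mathcal C_u\times\mathcal C_v$ of closed convex sets. Here $\odot$ and $\|\cdot\|_1$ are entrywise. The regularizers $R_u$ and $R_v$ are real-valued and convex, hence continuous.

Put $\Delta U=U-U_k$ and $\Delta V=V-V_k$. The surrogate $G_k$ of Xu et al. linearizes the product $UV^T$ and adds proximal terms with positive weights:

$$\begin{aligned}\hat G_k(X)&=\|W\odot(M-U_kV_k^T-\Delta UV_k^T-U_k\Delta V^T)\|_1+R_u(U)+R_v(V),\\ G_k(X)&=\hat G_k(X)+\tfrac{\rho_{u,k}}2\|\Delta U\|_F^2+\tfrac{\rho_{v,k}}2\|\Delta V\|_F^2.\end{aligned}\tag{13}$$

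It is continuous and strongly convex, so it has a unique minimizer $X_{k+1}$ on $\mathcal C$.

Let $N_u$ and $N_v$ be the largest row sum and the largest column sum of $W$. The next estimate is essentially Proposition 2 of Xu et al., and we reprove it.

**Proposition 2.** *For all $X$,*
$$|\hat G_k(X)-F(X)|\le\tfrac{N_u}2\|\Delta U\|_F^2+\tfrac{N_v}2\|\Delta V\|_F^2.$$

Xu et al. choose the weights in two ways. RMF-GMMM fixes them at values $\bar\rho_u>N_u$ and $\bar\rho_v>N_v$, so that $G_k\ge F$ by Proposition 2. RMF-LMMM starts from smaller positive weights and raises them, at most to $\bar\rho_u$ and $\bar\rho_v$, with a line search that enforces (4). Both algorithms therefore satisfy (4) and keep their weights in a fixed interval $[a,b]\subset(0,\infty)$.

**Theorem 2.** *Let $\{X_k\}$ be generated by RMF-GMMM, by RMF-LMMM, or by any other choice of weights in $[a,b]\subset(0,\infty)$ that satisfies (4). Then $\{F(X_k)\}$ has sufficient descent with $\alpha=a/2$, and $\{X_k\}$ converges to stationary points. Moreover, with $L=\frac12\bigl(b+\max\{N_u,N_v\}\bigr)$, every limit point $X^*$ satisfies*

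$$F(X^*)\le F(X)+L\|X-X^*\|^2\quad\text{for all }X\in\mathcal C.\tag{14}$$

### Two Variants of RMF

**Low rank matrix recovery** uses the regularizer $\frac{\lambda_u}2\|U\|_F^2+\frac{\lambda_v}2\|V\|_F^2$ and no constraints. **Non-negative matrix factorization** uses $\frac{\lambda_u}2\|U\|_F^2+\lambda_v\|V\|_1$ with $U,V\ge0$. For $\lambda_u,\lambda_v>0$, both objectives have bounded sublevel sets. Since $F(X_k)\le F(X_0)$, limit points exist, and Theorem 2 applies to each of them.

## Counterexamples

We now show that (5) cannot take the place of (8). In both examples, $\mathcal C=\mathbb R$ and $x_0=1$.

### A Quadratic Objective

Take
$$f(x)=\tfrac12(x+1)^2,\qquad g_k(x)=f(x)+\max\{\tfrac{x_k}2-x,\,0\}+\tfrac12(x-x_k)^2.$$
Expanding gives
$$g_k(x)=(x-\tfrac{x_k}2)^2+\max\{x,\tfrac{x_k}2\}+\tfrac12+\tfrac{x_k^2}4.$$
Both non-constant terms are minimized at $x_k/2$, and the first only there. Hence $x_k=2^{-k}$.

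Every hypothesis of the printed theorem holds:

- The objective is continuous and bounded below, and the iterates are bounded.
- Each $g_k$ is $2$-strongly convex, and $g_k\ge f$ everywhere, which gives (4).
- Near $x_k$ we have $g_k(x)-f(x)=\frac12(x-x_k)^2$. So (3) holds, and the difference in (5) is exactly zero for every $k$ and $d$.

Nevertheless, $x_k\to0$ and $\nabla f(0;-1)=-1$. The surrogates also have the form in Remark 1, so the stationarity claim in the remark of Xu et al. fails too.

The example locates the gap in the original proof. The surrogates do converge, to $g(x)=x^2+\max\{x,0\}+\frac12$, and $0$ minimizes $g$. But $\nabla g(0;-1)=0\ne\nabla f(0;-1)$, so the agreement of derivatives is lost in the limit.

Finally, $q_k(\theta,-1)\to1+\theta/2$ as $k\to\infty$. Thus $\delta(-1)=1$, and (11) holds with equality at $y=-1$.

### Quadratic Surrogates

Requiring smooth surrogates does not save the printed theorem. This is shown by an example from difference-of-convex programming, due to Pang, Razaviyayn, and Alvarado (2017):
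$$f(x)=\tfrac12x^2+\min\{x,0\},\qquad g_k(x)=\tfrac12x^2+\tfrac12(x-x_k)^2.$$
Again $x_k=2^{-k}$, the three items above hold unchanged, and $\nabla f(0;-1)=-1$.

## Conclusions

Agreement of directional derivatives at the iterates does not make the limit points of MM stationary. It is enough to control the surrogate error at a fixed step $\theta$ as $k\to\infty$, and only then to let $\theta\downarrow0$. With that correction, stationarity follows from (6) and the continuity of the objective. The RMF surrogates have a uniform quadratic error bound, so the guarantee stated by Xu et al. for their two algorithms holds in full.

## References

Beck, A., and Pan, D. 2018. Convergence of an inexact majorization-minimization method for solving a class of composite optimization problems. In *Large-Scale and Distributed Optimization*. Springer.

Drusvyatskiy, D.; Ioffe, A. D.; and Lewis, A. S. 2021. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Mathematical Programming* 185. arXiv:1610.03446.

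Jacobson, M. W., and Fessler, J. A. 2007. An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. *IEEE Transactions on Image Processing* 16(10).

Kume, K., and Yamada, I. 2026. Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms. arXiv:2609.03950.

Mairal, J. 2013. Optimization with first-order surrogate functions. In *ICML*. arXiv:1305.3120.

Pang, J.-S.; Razaviyayn, M.; and Alvarado, A. 2017. Computing B-stationary points of nonsmooth DC programs. *Mathematics of Operations Research* 42(1):95–118. arXiv:1511.01796.

Razaviyayn, M.; Hong, M.; and Luo, Z.-Q. 2013. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization* 23(2). arXiv:1209.2385.

Xu, C.; Lin, Z.; Zhao, Z.; and Zha, H. 2016. Relaxed majorization-minimization for non-smooth and non-convex optimization. In *AAAI*. arXiv:1511.08062.

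# Supplementary Material

## Proofs

Whenever a limit point $x^*$ is considered, $\{x_{k_j}\}$ denotes a subsequence converging to it. Since $\mathcal C$ is closed, $x^*\in\mathcal C$.

### Proof of Proposition 1

Let $x\in\mathcal C$ with $\|x-x^*\|<\epsilon$. For large $j$, (6) and (9) give
$$f(x^*)\le g_{k_j}(x)\le f(x)+L\|x-x_{k_j}\|^2.$$
Letting $j\to\infty$ proves (10). For a feasible direction $d$ and small $\theta>0$, (10) gives
$$\frac{f(x^*+\theta d)-f(x^*)}{\theta}\ge-L\theta\|d\|^2,$$
so $x^*$ is stationary.

If $\{x_k\}$ is bounded, fix $y\in\mathcal C$ and let $D=\sup_k\|y-x_k\|$. By (9), $q_k(\theta,y)\le L\theta D^2$ whenever $k\ge K$ and $\theta D<\epsilon$. This gives (8). ∎

### Proof of Theorem 1

(i) For $0<t<1$, minimality of $x_{k+1}$ and strong convexity give
$$\begin{aligned}g_k(x_{k+1})&\le g_k\bigl(tx_k+(1-t)x_{k+1}\bigr)\\&\le t\,g_k(x_k)+(1-t)\,g_k(x_{k+1})-\tfrac\rho2t(1-t)\|x_k-x_{k+1}\|^2.\end{aligned}$$
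Rearrange, divide by $t$, and let $t\downarrow0$. Together with (3) and (4), this yields
$$\tfrac\rho2\|x_k-x_{k+1}\|^2\le g_k(x_k)-g_k(x_{k+1})\le f(x_k)-f(x_{k+1}).$$

(ii) Fix $y\in\mathcal C$ and $\theta\in(0,1]$. Applying (6) at the point $x_k+\theta(y-x_k)\in\mathcal C$ gives
$$f(x^*)\le f\bigl(x_k+\theta(y-x_k)\bigr)+\theta\,q_k(\theta,y).$$
Let $k=k_j\to\infty$. By continuity of $f$,
$$\frac{f\bigl(x^*+\theta(y-x^*)\bigr)-f(x^*)}{\theta}\ge-\limsup_{k\to\infty}q_k(\theta,y).$$
Taking the lower limit as $\theta\downarrow0$ proves (11).

(iii) By (6), $g(x)\ge f(x^*)=g(x^*)$ for all $x\in\mathcal C$. Hence $\nabla f(x^*;d)=\nabla g(x^*;d)\ge0$ for every feasible $d$. ∎

### Proof of Proposition 2

The matrices inside the $\ell_1$-norms in (12) and (13) differ by $W\odot(\Delta U\Delta V^T)$. Let $\Delta u_i$ and $\Delta v_j$ denote the rows of $\Delta U$ and $\Delta V$. By the triangle inequality,
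$$\begin{aligned}|\hat G_k(X)-F(X)|&\le\sum_{i,j}W_{ij}\,|\langle\Delta u_i,\Delta v_j\rangle|\\&\le\tfrac12\sum_{i,j}W_{ij}\bigl(\|\Delta u_i\|^2+\|\Delta v_j\|^2\bigr)\le\tfrac{N_u}2\|\Delta U\|_F^2+\tfrac{N_v}2\|\Delta V\|_F^2.\end{aligned}$$
∎

### Proof of Theorem 2

We have $G_k(X_k)=F(X_k)$, so (2)–(4) hold. Since $\hat G_k$ is convex, $G_k$ is $a$-strongly convex, and Theorem 1(i) gives sufficient descent.

By Proposition 2, $G_k(X)\le F(X)+L\|X-X_k\|^2$ for all $k$ and $X$. Proposition 1 with $\epsilon=\infty$ now gives (14) and the stationarity of every limit point. ∎
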